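# On Coherent Memorization: Aligned Gradients Do Not Guarantee Generalization with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Coherent Gradients explains generalization by the alignment of per-example gradients. Its authors saw that alignment over a whole network can be high on random data, and suggested that the least coherent layer or cut is what matters. We determine at what depth this becomes false when the initialization is restricted only through its norms.

With one hidden layer, full-batch gradient descent that makes sufficient progress at coherence $\alpha$ on $m$ examples has generalization gap at most $1/\sqrt{m\alpha}$, up to logarithms and factors that depend on the weight norms and the initial loss.

With two hidden layers there is no such bound. We construct an input distribution and a specially initialized, fully connected ReLU network of polynomial width whose spectral norms are polylogarithmic in $m$. A constant number of full-batch steps on the square loss, with all weights trained, memorizes $m$ random labels. The parameters travel a distance $o(1)$, and at every step every weight that receives a gradient has coherence $1-o(1)$. The same holds for winsorized gradient descent at any level up to 49%. More generally, such a run can execute any learning rule given by a threshold circuit, with size and norm bounds that depend on the circuit.

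## 1. Introduction

Why does gradient descent generalize on real data when it could have memorized it? Chatterjee and Zielinski (2022) answer that the gradients of real examples reinforce one another. They measure this by the *coherence* $\alpha\in[0,1]$, which equals $1/m$ for $m$ orthogonal gradients and $1$ for identical ones.

Their paper leaves the central implication open. Its bound grows exponentially with training time, and it barely distinguishes the values of $\alpha$ seen on real and on random data. They also find that AlexNet has high overall coherence while it memorizes noise, although its first layer is incoherent. This leads them to ask for a bound in terms of layers or "minimum coherence cuts", and for a "stability accountant" that uses only the training set. Both requests rest on one question.

> **If every part of a network is coherent throughout training, must the network generalize?**

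We split it in two.

**Q1.** Is there a useful bound on the gap in terms of training coherence, with no exponential factor?

**Q2.** When a network memorizes, must some layer, cut or weight be incoherent? Must suppressing weak gradient directions stop it?

The answers depend on depth.

**A1. With one hidden layer there is such a bound.** For runs that make sufficient progress with bounded norms, it is small once $m\alpha$ exceeds a logarithm. For the leaky ReLU, no assumption on the trained weights is needed (Theorem 1).

**A2. With two hidden layers, memorization need leave no trace in coherence.** From a suitable initialization, a ReLU network with small spectral norms memorizes random labels while every weight is almost perfectly coherent. Winsorization does not prevent this (Theorem 2 and Corollary 3).

The second answer is the main result. The first is a short consequence of known capacity bounds, and its purpose is to locate the boundary.

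The initialization in A2 is engineered, and we make no claim about random initialization. The result shows that a proof of the theory for deep ReLU networks must use something beyond coherence, norms, distance travelled and training time.

## 2. The Argument, Informally

Coherence limits how far the parameters move. If the per-example gradients are not small and they agree, their average is not small. Each unit of distance then buys a definite decrease in loss, so a coherent run is short. With one hidden layer, a short run cannot fit noise.

To memorize coherently we must overcome two obstacles.

**The examples must agree.** Coherence limits the size of the disagreement between examples, but not the information in it. The first step can record the training set in tiny differences between weights. Afterwards every example sees the same record, so every example can take part in the same computation on it.

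We compute with ReLU neurons that fire once. Suppose the output is too large on every example. An active neuron with a positive output weight is then pushed down by all of them, and it dies. In the same step, backpropagation through that neuron changes the first-layer neurons to which it is connected. This can make other neurons fire in the next step. Gradient descent thus evaluates a circuit, one layer per step, and no example objects.

**The memory must reach the output.** In a network with small spectral norms, tiny changes of the weights have tiny effects. Giving each label its own weight, at full strength, would cost a distance of about $\sqrt m$.

Instead, the circuit encodes the labels in a Reed–Muller code and writes the codeword thinly across the first layer. Each label can be recovered from the sum of the codeword along any line through a corresponding point. Two hidden layers can do this decoding with small spectral norms: the first selects the point, and the second sums along all lines through it.

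## 3. An Illustrative Example

If one large weight is allowed, three neurons suffice, even under gradient flow. Write $\sigma(t)=\max(t,0)$.

**Example 1 (Three neurons).** Let $e_0,e_1,\dots$ be orthonormal. The inputs are $x_i=e_0+e_i$, and the labels are random bits in $\{0,1\}$. Assume that $m$ is large and the label frequencies $\pi_0,\pi_1$ are at least $1/3$. A test input has a new index. Consider

$$f(x)=v\,\sigma(c-Mh)-a\,\sigma(ph+b),\qquad h=\sigma(u\cdot x).$$

Call the first term the *student* and the second the *teacher*. Train all parameters by gradient flow on the square loss, starting from

$$u=m^{-2}e_0,\quad b=2m^{-2},\quad a=p=c=1,\quad v=0,\quad M=m^4 .$$

Examples with the same label $y$ evolve alike. Let $z_y$ be their value of $u\cdot x$, and let $d_y=-(y-f)\,\partial f/\partial z$. Then

$$\dot z_y=-\pi_0d_0-\pi_1d_1-d_y/m .$$

The flow has four phases.

1. Only the teacher is active, with $d_1=1+O(m^{-2})$ and $d_0=O(m^{-2})$. In time $\Theta(m^{-2})$, $z_1$ falls to $1/M$. At that moment $z_0\ge m^{-3}$ and $b=(1+o(1))m^{-2}$.
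2. The student turns on for label 1, and $z_1$ reaches zero in time $O(1/M)$. Hence $vM=O(1)$ during this phase, and $z_0$ changes by $O(m^{-4})$.
3. The bias $b$ reaches zero in time $O(m^{-2})$, which turns the teacher off for label 1. Meanwhile $z_0$ changes by $O(m^{-4})$.
4. For label 0, the teacher's activation $pz_0+b$ decays exponentially. Since $z_0$ and $b$ fall at asymptotically equal rates, $z_0$ loses only a fraction $1/2+o(1)$ of its value. Thus $Mz_0\ge m/3$. For label 1 we have $(\dot v,\dot c)=\pi_1(1-vc)(c,v)$, so $vc\to1$ with $c<2$. The student therefore stays off for label 0.

The training loss tends to zero. A test input has $u\cdot x\ge z_0$, so the prediction there is $o(1)$ whatever its label.

Yet $y-f\ge0$ on every training example at all times, and each partial derivative of $f$ has a fixed sign. The gradient of a scalar parameter therefore takes two values of the same sign, which gives coherence at least $1/3$ unless both vanish. Likewise the vector $u$ has coherence at least $1/6$. All per-example gradients stay bounded, and the path has bounded length. ∎

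One might blame the weight $M$ and hope that a Lipschitz factor would repair the theory. Section 6 shows that it would not.

## 4. Coherence of Layers and Cuts

Labels lie in $[-1,1]$. Let $r_i=f_\theta(x_i)-y_i$, let $\hat R=\frac1{2m}\sum_i r_i^2$ be the training loss, and let $g_i=r_i\nabla_\theta f_\theta(x_i)$. We write $\operatorname{gap}(\theta)$ for test loss minus training loss, with predictions clipped to $[-1,1]$. Matrix norms are spectral unless marked $F$, and $C$ denotes absolute constants.

The coherence of a set $E$ of parameters is

$$\alpha_E=\frac{\|\frac1m\sum_i g_{i,E}\|^2}{\frac1m\sum_i\|g_{i,E}\|^2},$$

where $g_{i,E}$ is the restriction of $g_i$ to $E$. Sets on which every $g_i$ vanishes are ignored. We write $\alpha$ for the coherence of the whole network and $\alpha_{\min}$ for the least coherence of a single parameter.

Each $\alpha_E$ is a weighted average of single-parameter coherences. Hence $\alpha_{\min}$ is a lower bound for every layer and every cut, however cuts are defined. Our positive result uses $\alpha$, and our negative result uses $\alpha_{\min}$.

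Training follows the rule

$$\theta_{t+1}=\theta_t-\eta\operatorname{agg}_q(g_1,\dots,g_m).$$

In each coordinate, $\operatorname{agg}_q$ replaces the $q$ largest values by the next largest, replaces the $q$ smallest by the next smallest, and averages. Thus $q=0$ is gradient descent, and $q\ge1$ is the winsorized gradient descent of Chatterjee and Zielinski.

A run is *descending* if each step satisfies

$$\hat R(\theta_{t+1})\le \hat R(\theta_t)-\frac{\|\theta_{t+1}-\theta_t\|^2}{2\eta}.$$

This is the usual sufficient-decrease condition. It can be checked on the training set, and it excludes coherence produced by mere oscillation.

## 5. Bounding the Gap with One Hidden Layer

Let $f_\theta(x)=v\cdot\sigma(Wx)+b$ have $h$ hidden neurons. Let $\rho_t=\sqrt{2\hat R(\theta_t)}$ be the root-mean-square training error, and put

$$A_T=\sum_{t<T}\frac{\rho_t-\rho_{t+1}}{\sqrt{\alpha(\theta_t)}},$$

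omitting steps that do not move. This accountant charges each gain in fit according to the coherence at which it was made. If a descending run has coherence at least $\alpha$ throughout, then $A_T\le\rho_0/\sqrt\alpha$.

**Theorem 1 (One hidden layer).** *Suppose that $1/2\le\|x\|\le2$. Fix $\theta_0=(W_0,v_0,b_0)$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ independent examples, the following holds for every $T$ such that the first $T$ steps of gradient descent are descending.*

*(a) Let $\sigma$ be the ReLU, and fix in advance $B\ge\max(1,\|W_0\|,|b_0|)$. If $\|v_T\|\le B$, then*

$$\operatorname{gap}(\theta_T)\le CB\,(B+A_T)\sqrt{\frac{\log(2h/\delta)}{m}} .$$

*(b) If instead $\sigma(t)=\max(t,\gamma t)$ with $0<\gamma\le1$, then*

$$\operatorname{gap}(\theta_T)\le \frac C{\sqrt m}\Big(\|\theta_0\|^2+\eta\rho_0^2+\frac{A_T}{\gamma}+\sqrt{\log(2/\delta)}\Big).$$

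*Proof.* See Appendix A. ∎

Neither bound involves the number of steps or a smoothness constant. The coherence term scales as $1/\sqrt{m\alpha}$, so it becomes vacuous at the orthogonal limit $m\alpha=1$, as the informal theory predicts.

## 6. Coherent Memorization with Two Hidden Layers

Now let

$$f_\theta(x)=v\cdot\sigma\big(W_2\,\sigma(W_1x)\big)+b ,$$

where $\sigma$ is the ReLU and every entry of $W_1,W_2,v,b$ is trained. A point $\xi\in\{\pm1\}^d$ is presented as a low-contrast image,

$$x(\xi)=\frac{(1,\ 1+\varepsilon\xi_1,\ \dots,\ 1+\varepsilon\xi_d)}{\sqrt{d+1}},\qquad \varepsilon=d^{-C_0},$$

for an absolute constant $C_0$. Labels are $\pm1$.

Call a training set *admissible* if:

- its inputs are distinct;
- each label occurs at least $q+2$ times; and
- $\|\frac1m\sum_i\xi_i\xi_i^\top\|\le2$.

Its *table* records, for each point of the cube, whether the point is absent, labelled $+1$ or labelled $-1$. A *learning rule* maps this table to predictions $o:\{\pm1\}^d\to\{\pm1\}$. A *threshold circuit* is a Boolean circuit whose gates test linear inequalities with integer coefficients. AND, OR and NOT are special cases.

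**Theorem 2 (Coherent descent can run any learning rule).** *Let $d$ be sufficiently large, and fix $m$ and $q$. Let a learning rule be computed by a threshold circuit of size $Z$ and depth $D$. There exist a network as above of width at most $(2^dZ)^C$, an initialization, a number of steps $T\le D+C$, and a step size $\eta\in[(dT)^{-C},1]$ with the following property. On every admissible training set of size $m$, training with $\operatorname{agg}_q$ satisfies:*

1. *(Output.) $|f_{\theta_T}(x(\xi))-o(\xi)|\le1/d$ for every $\xi$, where $o$ is the output of the rule.*
2. *(Coherence.) $\alpha_{\min}(\theta_t)\ge1-C/d$ for all $t<T$.*
3. *(Norms.) $\|W_1\|,\|W_2\|,\|v\|,|b|\le(dT)^C$ throughout.*
4. *(Path.) The run is descending, and its total length is at most $1/d$.*

*Proof.* See Appendix B. ∎

No pre-activation is zero at any training step, so the convention for $\sigma'(0)$ plays no part.

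**Corollary 3 (Coherent memorization).** *Let $d=\lceil3\log_2m\rceil$ and $0\le q\le0.49m$. Let $\xi$ be uniform on the cube, with an independent uniform label. There exist a network with two hidden layers and width $m^{O(1)}$, an initialization and a step size for which the following holds with probability $1-o(1)$.*

*After $O(1)$ descending steps with $\operatorname{agg}_q$, the training loss is $o(1)$ and the test loss is at least $1/2$. The spectral norms and $1/\eta$ are $(\log m)^{O(1)}$, the path has length $o(1)$, and $\alpha_{\min}\ge1-O(1/\log m)$ at every step.*

*Proof.* Two inputs coincide with probability at most $1/m$. By Hoeffding's inequality, with probability $1-o(1)$ each label occurs at least $q+2$ times and every off-diagonal entry of $\frac1m\sum_i\xi_i\xi_i^\top$ has magnitude at most $1/d$. The sample is then admissible.

Apply Theorem 2 to the rule that returns the stored label at a training point and $+1$ elsewhere. It has constant depth and size $O(2^d)$. The test loss is at least $1/2$ because test labels are independent of the inputs. ∎

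For a gradient descent run with these statistics and one hidden layer, Theorem 1(a) would give a gap of $(\log m)^{O(1)}/\sqrt m$. With two hidden layers the gap is at least $1/2-o(1)$.

> **For ReLU networks with two hidden layers and arbitrary initialization, the gap of gradient descent has no bound of the form $P/m^c$ with $c>0$, where $P$ is polynomial in $1/\alpha_{\min}$, the spectral norms, the initial loss, the path length, the number of steps, $\eta^{\pm1}$ and the logarithm of the width.**

## 7. Comparison with Other Work

**Stability and trajectory bounds.** The bounds of Hardt et al. (2016) and of Chatterjee and Zielinski (2022) assume smooth losses, so our examples do not contradict them. Chen et al. (2025), also for smooth losses, give a bound whose leading term is computed from the per-example gradient norms along the trajectory. That term is $O(m^{-1/2})$ in Example 1, so it does not by itself control deep ReLU networks.

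**Robust aggregation.** Boudou et al. (2026) show that rules such as the trimmed mean can destroy the non-expansiveness on which stability proofs rely. Corollary 3 exhibits actual memorization by a network under winsorization.

**Capacity near initialization.** The capacity estimates in Theorem 1 are not new in substance. See Neyshabur et al. (2015, 2019), Daniely and Granot (2024), and Lei and Xie (2026). Theorem 1 adds only the link to coherence.

For deeper networks, the bound of Bartlett et al. (2017) uses a norm that can grow with the width. Daniely and Granot (2024) and Magen and Shamir (2023) give large shattered sets near initialization, using general Lipschitz maps in place of ReLU layers. A shattering result leaves open whether gradient descent ever reaches the bad parameters. In Theorem 2 it does.

**Computation by gradient descent.** The idea of programming gradient descent through its initialization is due to Abbe and Sandon (2020). Abbe et al. (2021) show that full-batch descent with sufficiently precise gradients can simulate sample-based learners. These are the closest precedents for Theorem 2. What we add is that the simulation can use two fully connected ReLU hidden layers, with small spectral norms, a short path and near-perfect coherence in every weight. Recording the sample in the iterate and then exploiting non-smoothness also appears in convex lower bounds (Amir et al., 2021; Schliserman et al., 2024).

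**Codes.** Decoding a Reed–Muller code along lines is classical; see Yekhanin (2012). Briët et al. (2017) connected locally decodable codes to the failure of empirical averages of smooth functions to approximate their means. That connection suggested the decoder used here.

## 8. Discussion and Directions for Future Work

Coherence keeps a descending run short. With one hidden layer and bounded norms, this is enough for generalization. With two it is not, and refining coherence from networks to layers, cuts or single weights does not help.

The construction uses a designed initialization, low-contrast inputs, full batches and exact arithmetic. Several questions lie outside it.

1. **Initialization.** Which checkable property of an initialization, such as a pretrained model, rules out coherent memorization?
2. **Noise.** How much gradient noise or rounding restores a bound in terms of cut coherence?
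3. **Continuous time.** Example 1 uses gradient flow but has a large weight. Theorem 2 has small norms but uses discrete steps. Can one example have both features?
4. **The median.** Our construction stops short of the 50% winsorization level, and it does not cover the median of micro-batches.

## Appendix A. Proof of Theorem 1

**Length of the path.** Let $g$ be the mean gradient at $\theta_t$, and put $G^2=\frac1m\sum_i\|g_i\|^2$ and $\alpha_t=\alpha(\theta_t)$. Then $\|g\|=\sqrt{\alpha_t}\,G$. Since the step is descending,

$$\eta\|g\|^2\le\rho_t^2-\rho_{t+1}^2\le2\rho_t(\rho_t-\rho_{t+1}).$$

Therefore

$$\eta\|g\|\le\frac{2\rho_t}{G}\cdot\frac{\rho_t-\rho_{t+1}}{\sqrt{\alpha_t}} .\tag{1}$$

The output bias gives $G\ge\rho_t$, so $\|\theta_T-\theta_0\|\le2A_T$.

We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3) together with the contraction inequality. If a fixed class has Rademacher complexity at most $\mathcal R$ on every sample, then with probability $1-\delta$ all its members have gap at most $C\mathcal R+C\sqrt{\log(2/\delta)/m}$. We apply this to classes indexed by an integer $R\ge1$, giving class $R$ the failure probability $\delta/(2R^2)$.

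**Part (a).** Consider the class with $\|W-W_0\|_F\le R$, $\|v\|\le B$ and $|b|\le B+R$. Write

$$f(x)=b+v\cdot\sigma(W_0x)+\sum_jv_j\big[\sigma(w_j\cdot x)-\sigma(w_j^0\cdot x)\big].$$

The first two terms have complexity at most $(B+R+2B^2)/\sqrt m$.

For independent signs $\epsilon_i$, put

$$U_j(\varrho)=\frac1\varrho\sup_{\|w-w_j^0\|\le\varrho}\Big|\sum_i\epsilon_i\big[\sigma(w\cdot x_i)-\sigma(w^0_j\cdot x_i)\big]\Big| .$$

Contraction gives $\mathbb E\,U_j(\varrho)\le4\sqrt m$, and changing one sign changes $U_j(\varrho)$ by at most $4$. Let $\varrho$ range over $R2^{-l}$ for $0\le l\le\lceil\log_2h\rceil$. The bounded-differences inequality gives

$$\mathbb E\max_{j,\varrho}U_j(\varrho)\le C\sqrt{m\log(2h)} .$$

For each $j$, take the smallest listed radius $\varrho_j\ge\|w_j-w_j^0\|$. Then $\varrho_j\le2\|w_j-w_j^0\|+R/h$, so $\sum_j|v_j|\varrho_j\le3BR$. The last term of $f$ thus has complexity at most $CBR\sqrt{\log(2h)/m}$. Take $R=\lceil2A_T\rceil+1$.

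**Part (b).** The first-layer gradients give $G\ge\gamma\|v_t\|\rho_t/2$. By (1),

$$\eta\|v_t\|\,\|g\|\le\frac{4(\rho_t-\rho_{t+1})}{\gamma\sqrt{\alpha_t}} .$$

Homogeneity gives $\langle W,g_W\rangle=\langle v,g_v\rangle$. One step therefore increases $\|W\|_F^2+\|v\|^2$ by at most $4\eta\|v_t\|\|g\|+\eta^2\|g\|^2$. Summing,

$$\|W_T\|_F^2+\|v_T\|^2\le\|\theta_0\|^2+16A_T/\gamma+\eta\rho_0^2 .$$

Also $|b_T|\le|b_0|+2A_T$. By homogeneity and contraction, the class with $\|v\|\|W\|_F+|b|\le R$ has complexity at most $CR/\sqrt m$. The claim follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 Scales

Let $H$ be the least power of two with $H\ge d$, let $k=\lceil d/\log_2H\rceil$, and let $p$ be a prime with $kH+1<p\le4kH$. Put

$$N=p^k,\qquad J=kp^2,\qquad K=1+\big\lceil p\sqrt{2\ln(4Np)}\,\big\rceil .$$

Then $p,J,K\le d^{O(1)}$ and $N\le2^{O(d)}$.

Reading blocks of bits as binary numbers gives an injective affine map $\xi\mapsto z(\xi)\in\{0,\dots,H-1\}^k$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. For $\omega\in\mathbb F_p^k$, the integer $\omega\cdot z(\xi)$ lies in $[0,J)$.

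Choose $1/\tau$, $Y$ and $1/\varepsilon$ as integer powers of $d$. Then choose $1/\eta$ and $1/s$ as powers of $dT$. The choices are made in this order, and each exponent is an absolute constant that is large enough in terms of the earlier ones. The notation $\operatorname{poly}(d)$ hides only quantities fixed before $Y$.

### B.2 The code

For $w,\omega\in\mathbb F_p^k$, define

$$F_{w\omega}=N^{-1/2}\sum_{t=1}^{p-1}e^{2\pi \mathrm i\,t\,\omega\cdot w/p}.$$

The matrix $F$ is real and is a sum of $p-1$ unitary matrices, so $\|F\|\le p$.

**Lemma 4 (Encoding).** *A threshold circuit of constant depth and size $2^{O(d)}$ maps each $o:\{\pm1\}^d\to\{\pm1\}$ to numbers $\beta_{\omega,j}\in\tau\mathbb Z\cap[-2K,2K]$, for $\omega\in\mathbb F_p^k$ and $0\le j<J$. Each number is output as $4K/\tau$ bits, of which $(2K-\beta_{\omega,j})/\tau$ are ones.*

*For every $\xi$ there are integers $S_w\equiv-o(\xi)\pmod p$ with $|S_w|<p^2$ such that*

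$$\tilde S_w:=\sum_\omega F_{w\omega}\sum_{j\le\omega\cdot z(\xi)}\beta_{\omega,j}\qquad\text{satisfies}\qquad\frac1N\sum_w|\tilde S_w-S_w|\le p\tau .$$

*Proof.* Let $P:\mathbb F_p^k\to\mathbb F_p$ be the polynomial of individual degrees below $H$ that equals $o(\xi)$ at $z(\xi)$ and zero at the unused grid points. Its total degree is at most $p-2$, so $\sum_{t\in\mathbb F_p}P(z+tw)=0$ for all $z,w$.

For a map $\chi:\mathbb F_p^k\to\{0,\dots,p-1\}$, define the integer lift

$$u(z)=\big((P(z)+\chi(z))\bmod p\big)-\chi(z).$$

Then $u\equiv P\pmod p$ and $|u|<p$. Hence $S_w=\sum_{t\ne0}u(z(\xi)+tw)$ has the required residue and size.

Put

$$\phi_\omega(j)=N^{-1/2}\sum_{z'}u(z')\cos\frac{2\pi(j-\omega\cdot z')}{p}.$$

Orthogonality of characters gives $S_w=\sum_\omega F_{w\omega}\,\phi_\omega(\omega\cdot z(\xi))$.

If $\chi$ is uniformly random, the values $u(z)$ are independent with mean zero. By Hoeffding's inequality and a union bound over $\omega$ and $j\bmod p$, all $|\phi_\omega(j)|$ are at most $K-1$ with probability at least $1/2$. There are $2^{2^d}$ possible functions $o$. So some fixed list of $2^d+1$ maps $\chi$ contains a successful one for every $o$.

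For each $\chi$ in the list, the circuit computes values $\tilde\phi_\omega(j)\in\tau\mathbb Z$ within $\tau$ of $\phi_\omega(j)$. It selects the first $\chi$ for which all these values have magnitude at most $K$. It outputs

$$\beta_{\omega,0}=\tilde\phi_\omega(0),\qquad\beta_{\omega,j}=\tilde\phi_\omega(j)-\tilde\phi_\omega(j-1)\quad(j\ge1).$$

The sum over $j$ telescopes, and the error bound follows from $\|F\|\le p$.

For the depth, represent each intermediate number by indicators of its possible values. Round the summands of $\phi$ to multiples of $\tau/(2N)$ before adding them. There are then constantly many stages. In each, every bit is a function of one integer linear combination of earlier bits, with range $2^{O(d)}$. Such a function needs two threshold layers of size $2^{O(d)}$. ∎

Compose the given circuit with this encoder. Add constantly many layers to convert the input encoding, and insert copy gates so that each gate reads only the preceding layer. We place the resulting gates at levels $3,\dots,T-1$. This defines $T\le D+C$.

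### B.3 The network

Initialize the output bias at $b=Y$. Every affine function of $\xi$ is a linear function of $x(\xi)$, so we specify first-layer neurons by their initial activations.

**First layer.** There are $d+1$ *relays*, with activations $h_0=s$ and $h_c=s(1+\varepsilon\xi_c)$ for $1\le c\le d$. Through them, the second layer can read any affine function of $\xi$.

All other neurons come in *cells*. A cell is a pair $(h^+,h^-)$ with identical initial rows. There are three kinds.

- *Ordinary cells* have activation $\nu=s/(10n_0)$, where $n_0$ is the total number of ordinary cells and ordinary switches defined below. The *content* of such a cell is $(h^+-h^-)/(2\eta Y\nu^2)$.
- For each $(\omega,j)$ there are a *signal cell* and a *blank cell*. All four of their neurons have activation
$$\frac{s}{\sqrt N}\Big(Y+20K\big(\omega\cdot z(\xi)-j+\tfrac12\big)\Big).$$
- One *veto cell* has activation $s$.

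**Switches.** A *switch* is a second-layer neuron with a level $t$, an output weight $v_*>0$, a target cell, an amount $a\in\mathbb R$, and a *condition*. The condition is a linear combination of first-layer activations. The switch's initial weights are those of the pre-activation

$$\lambda_t\cdot(\text{condition})-\frac{a}{\eta Yv_*}\,(h^+-h^-),$$

where $(h^+,h^-)$ is its target. The numbers $\lambda_1\gg\lambda_2\gg\dots\gg\lambda_T>0$ are chosen last.

An *ordinary switch of strength $\mu$* has $v_*=\nu$ and $a=\mu\eta Y\nu^2$. Unless stated otherwise, it has strength $1$ and its own ordinary target cell. In a condition, the name of a cell denotes its content.

*Clocks.* Each level $t<T$ has an ordinary switch with target $\mathrm{clock}_t$. For $t\ge2$ its condition is $\mathrm{clock}_{t-1}-\frac12$. For $t=1$ its condition is $M\sum_ch_c$, where $M$ is $d$ times the sum of the absolute values of all coefficients in the other level-1 conditions.

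*Level 1.* For each $\zeta\in\{\pm1\}^d$, $\iota\in\{\pm1\}$ and $\kappa\in\{\frac12,1\}$, there is an ordinary cell $I(\zeta,\iota,\kappa)$. Two ordinary switches target it:

- one with condition $1$ and strength $1+\iota\kappa/Y$;
- one with condition $d-1-\zeta\cdot\xi$ and strength $-\iota\kappa/Y$.

The second is active on every input except $\zeta$. The total active strength on input $\xi$ is therefore

$$1+\frac{\iota\kappa}{Y}\,\mathbf 1[\xi=\zeta].\tag{2}$$

*Level 2.* Put

$$Q(\zeta,\iota)=2\iota mY\big(I(\zeta,\iota,1)-I(\zeta,\iota,\tfrac12)\big).$$

Each $\zeta$ has two ordinary switches. The first has condition $Q(\zeta,+1)-\frac12$. The second has condition $Q(\zeta,-1)-\frac12$ if $q\ge1$, and $Q(\zeta,+1)-1$ if $q=0$. Their targets hold the input bits of the circuit.

*Levels $3$ to $T-1$.* A gate at level $t$ that tests $\sum_ln_l\,\mathrm{bit}_l\ge n_*$ becomes an ordinary switch with condition

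$$\sum_ln_l\,\mathrm{cell}_l-\big(n_*-\tfrac12\big)\mathrm{clock}_{t-1}-\tfrac14 .\tag{3}$$

*Level $T$.* These switches all have negative amounts.

| Target | Condition | Amount | Output weight |
|---|---|---|---|
| each blank cell | $\mathrm{clock}_{T-1}-\frac12$ | $-sY/\sqrt N$ | $N^{-1/2}$ |
| each signal cell | $\mathrm{clock}_{T-1}-\frac12$ | $-s(Y-2K)/\sqrt N$ | $N^{-1/2}$ |
| signal cell $(\omega,j)$, one switch per output bit of $\beta_{\omega,j}$ | that bit's cell $-\frac12$ | $-s\tau/\sqrt N$ | $N^{-1/2}$ |
| veto cell | $\mathrm{clock}_{T-1}-\frac12$ | $-2s$ | $1$ |

**Decoder.** For integers $l\in[-p^2,p^2]$, let $\psi(l)=1$ if $l\equiv-1\pmod p$, let $\psi(l)=-1$ if $l\equiv1\pmod p$, and let $\psi(l)=0$ otherwise. Interpolate linearly, and set $\psi=0$ outside this interval. Then $\psi$ is 2-Lipschitz, and $\psi(t)=\sum_lc_l\,\sigma(t-l)$ with $|c_l|\le4$.

For each $w\in\mathbb F_p^k$ and each such $l$, add a second-layer neuron with output weight $c_l/(s\sqrt N)$ and pre-activation

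$$\sum_{\omega,j}F_{w\omega}\big(h^+_{\mathrm{signal}(\omega,j)}-h^+_{\mathrm{blank}(\omega,j)}\big)-\frac{l\,h_0+2p^2h^+_{\mathrm{veto}}}{\sqrt N}.\tag{4}$$

Add one more neuron with pre-activation $h_0-2h^+_{\mathrm{veto}}$ and output weight $-Y/s$.

All weights not mentioned start at zero, but are trained. The width is at most $(2^dZ)^C$.

### B.4 The run

Number the steps $1,\dots,T$. In $O(\lambda_t)$, the constant may depend on everything except the $\lambda$'s. There are finitely many admissible training sets, so the $\lambda$'s can be chosen for all of them at once. With the residuals at step $t$, define

$$\vartheta_t(x)=Y^{-1}\operatorname{agg}_q(r_1x_1,\dots,r_mx_m)\cdot x .$$

**Lemma 5 (Simulation).** *At the start of step $t$, the following hold on every input $x(\xi)$.*

1. *Every first-layer activation is within a factor $1\pm1/d$ of a positive number that does not depend on the input.*
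2. *The active second-layer neurons are exactly the level-$t$ switches with positive condition. Their activations are $\lambda_t$ times their conditions. All other second-layer pre-activations are negative.*
3. *$f=b+O(\lambda_1)$ and $|b-Y|\le2\eta Y(t-1)$.*
4. *For $t\ge2$, $\mathrm{clock}_{t-1}=\vartheta_{t-1}(x)$. For $t\ge3$, each bit cell of level $t-1$ has content $\vartheta_{t-1}(x)$ times the correct bit.*

*Proof.* The claims hold at initialization. In particular, the veto keeps the decoder off. We proceed by induction.

*Writing.* By (3) of the lemma, the residuals lie in $[Y-1.1,\,Y+1.1]$. Each coordinate of $\operatorname{agg}_q$ lies between the smallest and largest of its arguments. Since $\varepsilon\ll1/Y$, this gives

$$|\vartheta_t(x)-1|\le2/Y.\tag{5}$$

An active switch with amount $a$ contributes $-a/(\eta Y)$ to $\partial f/\partial h^+$, and the opposite to $\partial f/\partial h^-$. The map $\operatorname{agg}_q$ commutes with multiplication by any real scalar. So if the switches that target a cell are active on all examples, with total amount $a$, the step adds $a\vartheta_t(x)$ to the pre-activation of $h^+$ and subtracts it from that of $h^-$.

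The only other first-layer updates are of size $O(\lambda_t)$. They affect the relays and the cells read by level $t$. Ordinary writes are tiny compared with $\nu$, and the signal, blank and veto cells are untouched before step $T$. This preserves claim 1 and keeps the decoder off.

*Reading the sample.* After step 1, $I(\zeta,\iota,\kappa)$ is given by the formula for $\vartheta_1$, with $r_ix_i$ multiplied by the factor in equation (2). If $\zeta$ is absent from the sample, then $Q(\zeta,\iota)=0$. Suppose $\zeta=\xi_i$.

If $q=0$, linearity gives

$$Q(\zeta,\iota)=\frac{r_i}{Y}\,x_i\cdot x=1-\frac{y_i}{Y}+O(\varepsilon)+O(\lambda_1),\tag{6}$$

with an absolute constant in $O(\varepsilon)$. The two level-2 conditions therefore detect, respectively, presence and the label $-1$.

Now let $q\ge1$. In each coordinate, multiply the values $r_{i'}x_{i'}$ by $\sqrt{d+1}$. They form two clusters of width $o(1)$, at $Y-1$ for label $+1$ and at $Y+1$ for label $-1$. Each cluster contains at least $q+1$ examples other than $i$. The factor in equation (2) moves the value of example $i$ by $\iota\kappa+o(1)$.

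- If $\iota=y_i$, this value lies strictly between the clusters for both choices of $\kappa$. It is not clipped and does not set a clipping threshold, so (6) holds.
- If $\iota=-y_i$, it is an extreme value for both choices of $\kappa$. It is clipped to the same number in both cases, so $Q(\zeta,\iota)=0$.

The two conditions therefore detect the two labels. For every $q$, the two bits determine the table entry at $\zeta$, and the conditions have magnitude at least $1/(2Y)$.

*Gates.* At its own step, condition (3) equals

$$\vartheta_{t-1}(x)\Big(\sum_ln_l\,\mathrm{bit}_l-n_*+\tfrac12\Big)-\tfrac14+O(\lambda_1).$$

By (5) it has the correct sign on every input, and magnitude at least $1/5$. The same is true of the clock and level-$T$ conditions.

*Timing.* The target of a switch receives no gradient before that switch's level. Until then its two rows are exactly equal, and the switch's pre-activation is exactly $\lambda_t$ times its condition. Before its own step, the cells it reads are empty, so the condition is negative. It remains to show that an ordinary switch is off after its own step.

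Suppose it fired. It was active on at least $m-1$ of the $m\ge4$ examples. The residuals, its output weight and all first-layer activations were positive, so the step decreased every incoming weight. The change in the weight from $h_0$ alone lowers its pre-activation by at least $\eta\nu Ys^2/2$. Its original weights later contribute at most $8\eta Y\nu^3+O(\lambda_1)$. Since $\nu\le s/10$, it stays off and transmits no more gradient.

Suppose it did not fire, and let $t$ be its level. Its weights are unchanged, and its condition stays negative with a margin independent of the $\lambda$'s. It is the only switch that writes to its target. That cell is disturbed only when level $t+1$ reads it, by $O(\lambda_{t+1})$. Since $\lambda_{t+1}\ll\lambda_t$, the switch stays off. Both arguments also apply after step $T$.

This proves claims 2 and 4. Active switches contribute $O(\lambda_1)$ to the output, and each step changes $b$ by at most $2\eta Y$. This proves claim 3. ∎

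### B.5 The output

After step $T$ we have $h^+_{\mathrm{veto}}=0$. Every target of a level-$T$ switch has $h^+<h^-$, with a margin independent of the $\lambda$'s. The amounts of these switches are negative, and their incoming weights have not increased. So they are all off, whether or not they fired.

The neuron $h^+$ of the signal cell $(\omega,j)$ now has activation

$$\frac{s}{\sqrt N}\,\sigma\Big(Y(1-\vartheta_T)+20K\big(\omega\cdot z(\xi)-j+\tfrac12\big)+\vartheta_T\beta_{\omega,j}\Big).$$

The blank cell has the same expression without the last term. The middle term has magnitude at least $10K$, and the other two total at most $2+3K$. The difference between the two activations is therefore

$$\frac{s}{\sqrt N}\,\vartheta_T\,\beta_{\omega,j}\,\mathbf 1[j\le\omega\cdot z(\xi)].$$

The decoder was off at every training step, so its weights are unchanged. Substituting in (4),

$$f_{\theta_T}(x(\xi))=b-Y+\frac1N\sum_w\psi(\vartheta_T\tilde S_w)+O(\lambda_1).$$

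We have $\psi(S_w)=o(\xi)$ for every $w$. By Lemma 4 and (5),

$$|f_{\theta_T}(x(\xi))-o(\xi)|\le2\eta YT+4p\tau+\frac{4p^2}{Y}+O(\lambda_1)\le\frac1d .$$

This proves part 1 of the theorem.

### B.6 Norms and path

At initialization, $\|W_1\|_F\le s\operatorname{poly}(d)\,Y/\varepsilon\le1$. The matrix $W_2$ is a sum of the following parts.

- The conditions have norm $O(\lambda_1)$.
- The remaining weights of the ordinary switches have Frobenius norm at most $s$.
- The remaining weights of the level-$T$ switches form one block per target cell. Each block has $\operatorname{poly}(d)$ rows and entries of magnitude at most $2s/\eta$.
- The main part of (4) is the tensor product of $F$ with a $(2p^2+1)\times2J$ sign matrix. Its norm is $\operatorname{poly}(d)$.
- The decoder's columns for $h_0$ and the veto have norm $\operatorname{poly}(d)$.

Thus $\|W_2\|\le\operatorname{poly}(d)$. Also $\|v\|\le\operatorname{poly}(d)\,Y/s$ and $|b|=Y$.

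At any step, take the coordinatewise maximum of $|g_i|$ over the examples, and delete the coordinate of $b$. Its $W_1$ part has norm at most $s\operatorname{poly}(d)\,Y/\eta$. Its $W_2$ part has norm at most $s\operatorname{poly}(d)\,Y^2$, and its $v$ part has norm $O(\lambda_1)$. By the choice of $s$, the total is at most $1$.

Each step therefore has length at most $\eta\sqrt{(Y+2)^2+1}$. The path has length at most $2\eta YT\le1/d$, and the norm bounds persist along it.

Before the last step, $f=b+O(\lambda_1)$, and each step lowers $b$ by an amount between $\eta(Y-2)$ and $\eta(Y+2)$. The loss falls by $(1+o(1))\eta Y^2$, while only $(\frac12+o(1))\eta Y^2$ is required. In the last step the loss falls from at least $(Y-2)^2/2$ to at most $3$. The run is descending. This proves parts 3 and 4.

### B.7 Coherence

For one parameter, let $\mathbf g\in\mathbb R^m$ list its per-example gradients. Its coherence is the squared cosine of the angle between $\mathbf g$ and the all-ones vector. Hence, for any $\bar g\ne0$,

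$$1-\text{coherence}\le\frac1{m\bar g^2}\sum_i(\mathbf g_i-\bar g)^2.\tag{7}$$

Call a quantity *flat* if, across the examples, it is within a factor $1\pm C/d$ of a nonzero constant. The residuals, the input coordinates and the first-layer activations are flat. So is a product of boundedly many flat quantities. We check each kind of parameter.

*Output bias.* Its gradient is $r_i$, which is flat.

*First layer.* The gradient of an entry is $r_i\,(\partial f/\partial h)\,x_{i,c}$. For $t\ge2$, all examples activate the same second-layer neurons, so $\partial f/\partial h$ does not depend on the example. At step 1, it is flat for the cells $I(\zeta,\iota,\kappa)$ by equation (2). It is flat for the relays by the choice of $M$, constant for the first clock cell, and zero elsewhere.

*Second layer.* An incoming weight of a switch has gradient $r_iv_*h(x_i)$ on the examples where the switch is active, and zero on the others. A switch that fires does so on all examples but at most one. Admissibility forces $m\ge d/2$, because $\frac1m\sum_i\xi_i\xi_i^\top$ has trace $d$ and rank at most $m$. So the right side of (7) is $O(1/d)$.

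*Output weights.* The gradient is $r_i\lambda_t\,\sigma(\text{condition})$ for a switch of the current level, and zero for every other neuron. By (5), (6) and $\varepsilon\ll1/(dY)$, every positive condition is flat, with one exception. That exception is $d-1-\zeta\cdot\xi$, for which admissibility gives

$$\frac1m\sum_i\big(\sigma(d-1-\zeta\cdot\xi_i)-(d-1)\big)^2\le\frac1m\sum_i(\zeta\cdot\xi_i)^2\le2d .$$

Again the right side of (7) is $O(1/d)$.

Every parameter that receives a gradient thus has coherence at least $1-C/d$. This proves part 2 and completes the proof of Theorem 2. ∎
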